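# The approximation threshold of the core-radius in classical-quantum channel coding is 1/4

Claude

*Autonomous unpublished manuscript*

## Contents

1. Core-radius of a classical-quantum channel
2. Greedy algorithm
3. Efficient approximation
4. NP-hardness and inapproximability
5. Interpretation in terms of core-sets, non-signaling codes and measurements

# 1 Core-radius of a classical-quantum channel

A receiver who ignores the channel guesses one of $k$ messages with probability $1/k$. Fermé [12] showed that the advantage of the best code over this guess is, up to a factor $k$, a core-radius in a convex covering problem. He asked for which state spaces the greedy algorithm and the convex relaxation give good approximations. We study the quantum state space, in arbitrary dimension and with arbitrary mixed states. We show that its core-radius can be approximated within $1/4$ in polynomial time, and that any better constant is NP-hard.

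## 1.1 Definitions and main results

A classical-quantum channel is a finite family $W=(W_x)_{x\in X}$ of density operators on $\mathbb C^d$. In algorithmic statements, they are given as explicit matrices with rational real and imaginary parts. We write $\|\cdot\|$ for the operator norm.

**Definition 1.1** (Coding function, core-radii [7, 12])**.** For a nonempty $S\subseteq X$, let

$$f_W(S):=\max\Big\{\sum_{x\in S}\mathrm{Tr}(\Lambda_xW_x):\ \Lambda_x\succcurlyeq0,\ \sum_{x\in S}\Lambda_x=\mathbb 1\Big\},\qquad r_W(S):=f_W(S)-1,$$

and let $f_W(\emptyset):=0$. The best success probability for $k$ messages is $S(W,k):=\frac1k\max_{|S|\le k}f_W(S)$. The *$k$-th core-radius* and the *radius* of $W$ are

$$R_k(W):=\max_{1\le|S|\le k+1}r_W(S),\qquad R(W):=r_W(X).$$

Thus $S(W,k)-\frac1k=\frac1kR_{k-1}(W)$. Geometrically, $r_W(S)$ is the least factor by which the reflected set of density matrices must be dilated for one of its translates to contain $\{W_x\}_{x\in S}$ [12, Section 3.3].

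**Definition 1.2.** For $t\geq0$, let

$$\gamma(t):=\frac{t}{(1+\sqrt t)^2}.$$

Since $\gamma'(t)=(1+\sqrt t)^{-3}$, this function is increasing, concave and 1-Lipschitz. It tends to 1 at infinity, and $\gamma(1)=1/4$.

**Theorem 1.3** (Approximation threshold)**.**

(1) A deterministic polynomial-time algorithm, given $W$ and $k,\ell\in\{1,\dots,|X|\}$, outputs a set $S$ with $|S|\le\ell+1$ and $r_W(S)\ge\gamma(\ell/k)R_k(W)$.

(2) Fix a rational $t>0$ and $0<\epsilon<1-\gamma(t)$. Given $W$, $k$ and $v>0$, it is NP-hard to distinguish
$$R_k(W)\ge v\qquad\text{from}\qquad R_{\lceil tk\rceil}(W)\le(\gamma(t)+\epsilon)v.$$
This holds even for real states that are block diagonal, with blocks of a size depending only on $\epsilon$.

In particular, if $P\ne NP$, the best constant ratio achievable in polynomial time for $R_k(W)$, or equivalently for $S(W,k)-\frac1k$, is exactly $1/4$.

The other two shapes considered in [12] are strictly easier. For classical channels, $S\mapsto r_W(S\cup\{o\})$ is monotone and submodular [4], so trying every $o\in X$ and applying [17] gives the ratio $1-1/e$. For Euclidean balls there is a PTAS [2, 12].

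We also prove the following results.

- The greedy algorithm always achieves half of $S(W,k)$. On mixed states, with adversarial tie-breaking, its ratio can fall below $0.523<1-1/e$, and it has no constant ratio for the core-radius (Section 2).
- For fixed $\epsilon>0$ and $d\to\infty$, the worst-case size of a smallest $\epsilon$-core-set is $(1+o(1))\,d/(\sqrt{1+\epsilon}-1)^2$ (Corollary 5.2).
- Non-signaling assistance multiplies $S(W,k)-\frac1k$ by at most 4, and this constant is optimal (Corollary 5.3).
- Every finite-outcome measurement on $\mathbb C^d$ can be simulated with postselection probability $1/4$ by projective measurements with one ancillary qubit. This is optimal as $d\to\infty$ (Theorem 5.5).

For $S(W,k)$ itself, Fawzi, Seif and Szilágyi [10] rounded the semidefinite relaxation with a logarithmic loss. Oufkir and Berta [18] obtained related dimension-dependent bounds with entanglement assistance. The closest analytic result we know is due to Junge and Parcet [14]. They estimate the noncommutative $L_1(\ell_\infty)$ norm of independent copies up to unspecified universal constants, and on positive operators this norm is $f_W$.

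*Remark.* The hard instances in Theorem 1.3 consist of very noisy states. The theorem concerns the advantage over guessing, and we do not determine the best ratio for $S(W,k)$ itself.

## 1.2 Hermitian payoffs

It is convenient to replace the states by arbitrary Hermitian matrices.

**Definition 1.4.** For a family $H=(H_x)_{x\in X}$ of Hermitian matrices and $S\subseteq X$, let

$$\begin{aligned}g_H(S):=\quad&\underset{M}{\text{maximize}}&&\sum_{x\in S}\mathrm{Tr}(M_xH_x)\\&\text{subject to}&&\sum_{x\in S}M_x\preccurlyeq\mathbb 1,\quad M_x\succcurlyeq0,\end{aligned}\tag{1}$$

and let $g_k(H):=\max_{|S|\le k}g_H(S)$.

**Property 1.5.**

(1) $g_H(S)=\min\{\mathrm{Tr}\,Y: Y\succcurlyeq0,\ Y\succcurlyeq H_x\ \forall x\in S\}$.

(2) $0\le g_H(S\cup\{x\})-g_H(S)\le\mathrm{Tr}\,(H_x)_+$, where $(H_x)_+$ is the positive part of $H_x$.

(3) If the $H_x$ are block diagonal with the same blocks, then $g_H(S)$ is the sum of the values of the blocks.

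(4) For a channel $W$, we have $f_W=g_W$. If $H_x=W_x-W_o$ for some input $o$, then $r_W(S\cup\{o\})=g_H(S)$.

*Proof.* (1) is semidefinite duality, both programs being strictly feasible. For (2), monotonicity is clear, and adding $(H_x)_+$ to a dual solution for $S$ gives one for $S\cup\{x\}$. For (3), erasing the off-diagonal blocks of the $M_x$ preserves feasibility and value. For (4), giving the unused effect $\mathbb 1-\sum M_x$ to any codeword shows that $f_W=g_W$. Substituting $\Lambda_o=\mathbb 1-\sum_{x\ne o}\Lambda_x$ in the definition of $f_W$ gives the second identity. □

Conversely, any payoffs can be turned into a channel.

**Lemma 1.6.** Let the $H_x$ have size $d-1$. Put $\tau_x:=-\mathrm{Tr}H_x$ and $\tau:=\max(0,\max_x\tau_x)$. Add a new input $o$, and define

$$W_o:=\tfrac1d\mathbb 1,\qquad W_x:=\tfrac1d\mathbb 1+\lambda\,(H_x\oplus\tau_x),$$

where $\lambda>0$ satisfies $\lambda d\,\|H_x\oplus\tau_x\|\le1$ for all $x$. Then $W$ is a channel, and

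$$r_W(S\cup\{o\})=\lambda\Big(g_H(S)+\max\big(0,\max_{x\in S}\tau_x\big)\Big),\tag{2}$$

$$\lambda\,g_k(H)\le R_k(W)\le\lambda\,(g_{k+1}(H)+\tau).\tag{3}$$

*Proof.* Each $W_x$ is positive semidefinite with trace 1. Equation (2) follows from Property 1.5(3) and (4). It implies (3), because adding $o$ to a set cannot decrease $r_W$. □

Our examples use two ingredients. The first is, for a unit vector $v\in\mathbb R^h$ and $C\ge1$, the payoff

$$P_C(v):=vv^T-C(\mathbb 1-vv^T).$$

It rewards an effect along $v$ and penalizes every orthogonal direction. The second is a pair of orthonormal bases of $\mathbb R^h$, for $h\geq2$ a power of two: the standard basis $e_1,\dots,e_h$ and the Hadamard basis $u_1,\dots,u_h$, whose entries are $\pm h^{-1/2}$.

# 2 Greedy algorithm

The greedy algorithm of [4, 12] starts from $S_0=\emptyset$. It obtains $S_{i+1}$ by adding to $S_i$ an input $x\notin S_i$ that maximizes $f_W(S_i\cup\{x\})$. For classical channels its ratio is $1-1/e$ [4]. That proof uses submodularity, which fails for quantum states [10, 12].

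## 2.1 Success probability

Instead of submodularity, we use a weak test for the new codeword, performed before the old decoder as in sequential decoding [21].

**Theorem 2.1.** For every classical-quantum channel and $1\le k\le|X|$,

$$\frac1kf_W(S_k)\ge\frac{k}{2k-1}\,S(W,k).$$

*Proof.* The case $k=1$ is trivial, so let $k\geq2$. Let $O$ be an optimal set of size $k$, with optimal measurement $(A_x)_{x\in O}$ and value $v=kS(W,k)$. Let $(M_y)_{y\in S_i}$ be optimal for $S_i$. For $s\in[0,1]$, put $K_x:=\mathbb 1-(1-s)A_x$.

Since $A_x^2\preccurlyeq A_x$, we have $K_x^2+(1-s^2)A_x\preccurlyeq\mathbb 1$. So the effects $(1-s^2)A_x$ and $(K_xM_yK_x)_{y\in S_i}$ are feasible in (1) for $S_i\cup\{x\}$. If $x\in S_i$, its two effects are added together.

Take $x$ uniform in $O$. Then $\bar K:=\mathbb EK_x=(1-\frac{1-s}k)\mathbb 1$, and

$$\mathbb E[K_xM_yK_x]-\bar KM_y\bar K=\mathbb E[(K_x-\bar K)M_y(K_x-\bar K)]\succcurlyeq0 .$$

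The greedy choice is at least as good as the average one, so

$$f_W(S_{i+1})\ge\frac{1-s^2}{k}\,v+\Big(1-\frac{1-s}k\Big)^2f_W(S_i).$$

Suppose that $f_W(S_i)\ge\frac{i}{i+k-1}v$, which holds for $i=0$. With $s=\frac i{i+k}$ we get

$$f_W(S_{i+1})\ge\frac{(2i+k)+i(i+k-1)}{(i+k)^2}\,v=\frac{i+1}{i+k}\,v .$$

The theorem follows by induction. □

## 2.2 Counter-examples

As in the tight classical examples of [12], ties are broken adversarially.

**Theorem 2.2.** There are a channel $W$ with real mixed states, an integer $k$ and a run of the greedy algorithm such that $S(W,k)=1$ and $\frac1kf_W(S_k)<0.523$.

*Proof.* Let $\alpha=0.523$ and $c=1.476$. Then $c<2-\alpha$ and $(1-e^{-c})/c=0.5226\ldots<\alpha$.

First consider the payoffs $\alpha u_iu_i^T$, $i\in[h]$, on one block $\mathbb R^h$. Their value is $\alpha h$. The matrix

$$Y=e_je_j^T+\frac{\alpha(h-1)}{h-\alpha}(\mathbb 1-e_je_j^T)$$

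dominates $e_je_j^T$. It also dominates every $\alpha u_iu_i^T$, because $\alpha\,u_i^TY^{-1}u_i=1$. So adding the payoff $e_je_j^T$ increases the value by at most

$$\mathrm{Tr}\,Y-\alpha h=\frac{h(1-\alpha)^2}{h-\alpha}\le1-\alpha c.\tag{4}$$

The last inequality holds for large $h$, since $(1-\alpha)^2<1-\alpha c$. Fix such a power of two $h$.

Let $B$ be a large integer, $\theta=1-c/B$, and $m_b=\theta^{b-1}/(\alpha B)$ for $b\in[B]$. Then

$$\alpha c\sum_{1\le b'<b}m_{b'}=1-\theta^{b-1}\qquad(1\le b\le B+1).\tag{5}$$

In particular $m_0:=1-\sum_{b=1}^Bm_b$ is positive for large $B$. The output space has a block $\mathbb R^h$ for each $(a,b)\in[B]\times\{0,\dots,B\}$, and one extra coordinate. The states are:

- $W_o$, the pure state on the extra coordinate;
- $O_{a,j}$ for $a\in[B]$ and $j\in[h]$, equal to $m_be_je_j^T$ on block $(a,b)$ for every $b$;
- $G_{b,j}$ for $b\in[B]$ and $j\in[h]$, equal to $\alpha m_bu_ju_j^T$ on block $(a,b)$ for every $a$, and to $1-\theta^{b-1}$ on the extra coordinate.

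They are zero elsewhere, and all have trace 1. Let $k=Bh+1$. The states $W_o$ and $O_{a,j}$ have orthogonal supports, so $S(W,k)=1$.

We claim that the greedy algorithm can select $W_o$ and then all the $G_{b,j}$ in order of increasing $b$. The first step is a tie. Suppose that all groups $b'<b$ have been selected and group $b$ is incomplete. The extra coordinate is saturated by $W_o$, so an unselected $G_{b',j}$ has marginal value $\theta^{b'-1}$. This is largest for $b'=b$. By (4), (5) and Property 1.5, the marginal value of $O_{a,j}$ is at most $1-\alpha c\sum_{1\le b'<b}m_{b'}=\theta^{b-1}$. This proves the claim.

This run gives $f_W(S_k)=1+Bh(1-\theta^B)/c$. As $B\to\infty$, the ratio $f_W(S_k)/k$ tends to $(1-e^{-c})/c<0.523$. □

**Theorem 2.3.** For every $\epsilon>0$, there are a channel $W$ with real mixed states, an integer $k$ and a run of the greedy algorithm such that $r_W(S_{k+1})<\epsilon R_k(W)$.

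*Proof.* Let $h$ be a power of two, $C=h^2-1$, $B$ a multiple of $2h$, and $k=Bh$. Take $B$ blocks $\mathbb R^h$, divided into groups of $2h$ blocks, and $k$ blocks of dimension one. Apply Lemma 1.6 to three kinds of payoffs:

- for each block $\mathbb R^h$ and each $j$, the payoff $P_C(e_j)$ on that block;
- for each group and each $j$, the payoff $\frac1hP_C(u_j)$ on all blocks of the group;
- for each one-dimensional block, the payoff $1/h$ on that block.

The numbers $\tau_x$ are respectively $\tau_1:=C(h-1)-1$, $2\tau_1$ and $-1/h$. We compute marginal values from (2), in units of $\lambda$.

Let the algorithm start with $o$. While no input of the first kind is selected, an input of the second kind adds 2 to $g_H$, and any other input adds at most 1. The second kind also has the largest $\tau_x$. So all $B/2$ inputs of the second kind are selected next, and each block $\mathbb R^h$ then has value 1.

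Let $Y=(1+\frac1h)e_je_j^T$, which dominates $P_C(e_j)$. We have

$$u_i^T(hY+C\mathbb 1)^{-1}u_i=\frac1{h^2(h+1)}+\frac1{h(h+1)}=\frac1{1+C}.$$

Hence $hY+C\mathbb 1\succcurlyeq(1+C)u_iu_i^T$, that is, $Y\succcurlyeq\frac1hP_C(u_i)$ for all $i$. An input of the first kind now has marginal value at most $\mathrm{Tr}\,Y-1=1/h$. The algorithm can therefore finish with inputs of the third kind, and reaches at most $2B+2\tau_1$.

The inputs of the first kind, together with $o$, reach at least $Bh$. Taking $h$ large and then $B$ large proves the theorem. □

# 3 Efficient approximation

In the last example, the greedy algorithm fills every block with effects of little value, which are then too costly to displace. We avoid this by keeping a positive definite reserve at all times.

**Definition 3.1** (Relaxation)**.**

$$\begin{aligned}\mathrm{SDP}(H,k):=\quad&\underset{\Lambda}{\text{maximize}}&&\sum_{x\in X}\mathrm{Tr}(\Lambda_xH_x)\\&\text{subject to}&&\sum_{x\in X}\Lambda_x\preccurlyeq\mathbb 1,\quad\sum_{x\in X}\|\Lambda_x\|\le k,\quad\Lambda_x\succcurlyeq0.\end{aligned}\tag{6}$$

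This is the relaxation of [4, 10], written for Hermitian payoffs. Every effect has norm at most 1, so $\mathrm{SDP}(H,k)\ge g_k(H)$.

**Theorem 3.2** (Rounding)**.** For all Hermitian payoffs $H$ and all integers $k,\ell\ge1$,

$$g_\ell(H)\ge\gamma_{\ell,k}\,\mathrm{SDP}(H,k),\qquad\text{where }\ \gamma_{\ell,k}:=\frac{\ell}{(\sqrt k+\sqrt{\ell-1})^2}>\gamma(\ell/k).$$

The proof uses the moving barrier of Batson, Spielman and Srivastava [6]; see [8] for matrices of higher rank and [20] for a version in expectation. Those arguments use scalar weights and a trace potential, and their number of steps scales with the dimension. Here $k$ can be much smaller than $d$. We therefore shrink each effect by a matrix, taking its parallel sum [1] with the reserve, and we control the inverse of the reserve in the semidefinite order.

## 3.1 One step of the rounding

Fix a feasible solution $\Lambda$ of (6), with value $v$. Choose $p_x\ge\|\Lambda_x\|$ with $\sum_xp_x=k$, and discard the inputs with $p_x=0$. Below, $\mathbb E_x$ is the expectation for the distribution $(p_x/k)_x$.

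Let $\Pi_x$ project onto the positive eigenspaces of $\Lambda_x^{1/2}H_x\Lambda_x^{1/2}$, and put

$$F_x:=(\Lambda_x/p_x)^{1/2}\,\Pi_x,\qquad J_x:=F_x^\dagger H_xF_x .$$

Then $p_xF_xF_x^\dagger\preccurlyeq\Lambda_x$, and $p_xJ_x$ is the positive part of $\Lambda_x^{1/2}H_x\Lambda_x^{1/2}$. Hence

$$\|F_x\|\le1,\qquad\mathbb E_x\,F_xF_x^\dagger\preccurlyeq\tfrac1k\mathbb 1,\qquad J_x\succcurlyeq0,\qquad\mathbb E_x\mathrm{Tr}J_x\ge\tfrac vk.\tag{7}$$

For a positive definite reserve $L$, we define the effect given to $x$, the next reserve, and the expected payoff:

$$\begin{aligned}M_x(L)&:=F_x(\mathbb 1+F_x^\dagger L^{-1}F_x)^{-1}F_x^\dagger,\\T_x(L)&:=L-M_x(L)+\tfrac1k\mathbb 1,\\\Psi(L)&:=\mathbb E_x\mathrm{Tr}(H_xM_x(L)).\end{aligned}$$

**Lemma 3.3.** For every $L\succ0$:

(1) $0\preccurlyeq M_x(L)\prec L$ for every $x$.

(2) $\mathbb E_x\,T_x(L)^{-1}\preccurlyeq L^{-1}$.

(3) $\mathbb E_x\Psi(T_x(L))\ge\Psi(L)$.

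*Proof.* We use that inversion is operator convex and order-reversing on positive definite matrices.

(1) Clearly $M_x(L)\succcurlyeq0$. Let $Z_x:=L^{-1}+L^{-1}F_xF_x^\dagger L^{-1}\succ0$. The Woodbury identity gives $Z_x^{-1}=L-M_x(L)$, so this matrix is positive definite.

(2) We have $T_x(L)^{-1}=\phi(Z_x)$, where

$$\phi(z):=\Big(\frac1z+\frac1k\Big)^{-1}=k-\frac{k^2}{k+z}.$$

The second expression shows that $\phi$ is operator concave and operator monotone. By (7), $\mathbb E_xZ_x\preccurlyeq L^{-1}+\frac1kL^{-2}$, so

$$\mathbb E_x\,T_x(L)^{-1}\preccurlyeq\phi\big(L^{-1}+\tfrac1kL^{-2}\big).$$

The right side is a function of $L$, so it can be bounded one eigenvalue at a time. For $s>0$,

$$\Big(\frac1s+\frac1{ks^2}\Big)^{-1}+\frac1k=\frac{s^2}{s+1/k}+\frac1k\ge s .$$

Thus $\phi(s^{-1}+s^{-2}/k)\le s^{-1}$.

(3) We have $\Psi(L)=\psi(L^{-1})$, where

$$\psi(A):=\mathbb E_y\mathrm{Tr}\big(J_y(\mathbb 1+F_y^\dagger AF_y)^{-1}\big).\tag{8}$$

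Since $J_y\succcurlyeq0$, the function $\psi$ is convex and nonincreasing on positive definite matrices. By Jensen's inequality and part (2),

$$\mathbb E_x\psi(T_x(L)^{-1})\ge\psi(\mathbb E_xT_x(L)^{-1})\ge\psi(L^{-1}).$$ □

## 3.2 The algorithm

**Algorithm 1:** Rounding with a reserve

> **Input:** payoffs $H$, a feasible solution $\Lambda$ of (6), an integer $\ell\ge2$
>
> **Output:** a set of at most $\ell$ inputs
>
> 1. Set $\beta=\sqrt{(\ell-1)/k}$ and $L_1=\beta\mathbb 1$.
> 2. For $i=1,\dots,\ell$:
>    - choose $x_i$ maximizing $\mathrm{Tr}(H_xM_x(L_i))+(\ell-i)\,\Psi(T_x(L_i))$;
>    - set $N_i=M_{x_i}(L_i)$ and $L_{i+1}=T_{x_i}(L_i)$.
> 3. Return $\{x_1,\dots,x_\ell\}$.

*Proof of Theorem 3.2.* Take $\Lambda$ optimal, so that $v=\mathrm{SDP}(H,k)$. For $\ell=1$, summing $\mathrm{Tr}(\Lambda_xH_x)\le\|\Lambda_x\|\,g_1(H)$ over $x$ gives $g_1(H)\ge v/k$, as required.

For $\ell\ge2$, run Algorithm 1. A maximum is at least an average, so Lemma 3.3(3) gives

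$$\mathrm{Tr}(H_{x_i}N_i)+(\ell-i)\Psi(L_{i+1})\ge(\ell-i+1)\Psi(L_i).$$

These inequalities telescope. Using (7) and (8) to bound $\Psi(\beta\mathbb 1)$, we get

$$\sum_{i=1}^\ell\mathrm{Tr}(H_{x_i}N_i)\ge\ell\,\Psi(\beta\mathbb 1)\ge\frac\ell k\cdot\frac\beta{1+\beta}\,v.$$

On the other hand, Lemma 3.3(1) gives

$$0\prec L_\ell-N_\ell=\Big(\beta+\frac{\ell-1}k\Big)\mathbb 1-\sum_{i=1}^\ell N_i=\beta(1+\beta)\mathbb 1-\sum_{i=1}^\ell N_i .$$

So the effects $N_i/(\beta(1+\beta))$ are feasible in (1), after adding those that belong to the same input. Their value is at least $\frac{\ell}{k(1+\beta)^2}v=\gamma_{\ell,k}\,v$. □

*Proof of Theorem 1.3(1).* For each $o\in X$, put $H_x=W_x-W_o$, solve (6), run Algorithm 1, and add $o$ to its output. When $\ell=1$, try all singletons instead. Return the set whose computed effects have the largest value. If $o$ belongs to an optimal set, then $\mathrm{SDP}(H,k)\ge g_k(H)=R_k(W)$. In exact arithmetic, the ratio is therefore at least $\gamma_{\ell,k}$.

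It remains to discuss precision. The gap $\gamma_{\ell,k}-\gamma(\ell/k)$ is at least inverse polynomial, and $\|H_x\|_1=2r_W(\{o,x\})\le2R_k(W)$. If all $H_x$ vanish there is nothing to do. Otherwise, rescale $H$ so that its largest entry is of order one. An inverse polynomial additive error is then acceptable. Let $\eta$ be a sufficiently small inverse polynomial.

The feasible set of (6) is bounded and contains an explicit ball of inverse polynomial radius. So we can find a rational feasible $\Lambda$ within $\eta$ of the optimum, together with rational $p_x$, in polynomial time. Replace $\Pi_x$ by $\chi(\Lambda_x^{1/2}H_x\Lambda_x^{1/2})$, where $\chi(s)=\min(1,\max(s,0)/\eta)$. This preserves (7), with $v$ decreased by at most $|X|d\eta$. It also makes $F_x$ computable to polynomially many bits in polynomial time.

Along any sequence of choices, $\frac1k\mathbb 1\preccurlyeq L_i\preccurlyeq(\beta+\frac\ell k)\mathbb 1$. Each step therefore multiplies numerical errors by at most a polynomial factor, and polynomially many bits suffice to evaluate every score within $\eta$. Choosing approximate maximizers costs at most $2\ell\eta$ in the telescoping sum. The total error is at most a polynomial times $\eta$. □

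# 4 NP-hardness and inapproximability

The reduction follows Feige's partition system method [11], in the form used in [5, 9]. We replace partitions of a set by orthonormal bases. The projectors of one basis sum to the identity, whereas $h$ projectors from independent random bases of $\mathbb R^h$ have a sum of norm about 4.

## 4.1 Packing random vectors

**Definition 4.1.** For unit vectors $(v_i)_{i\in I}$ in $\mathbb R^h$, let

$$\mathrm{pack}(v_I):=\max\Big\{\sum_{i\in I}w_i:\ w_i\ge0,\ \sum_{i\in I}w_iv_iv_i^T\preccurlyeq\mathbb 1\Big\}.$$

Let $g^C(v_I)$ be the value of (1) for the payoffs $P_C(v_i)$, $i\in I$.

Both quantities are monotone in $I$, and neither changes when a vector is repeated.

**Lemma 4.2.** We have $\mathrm{pack}(v_I)\le g^C(v_I)\le h$, and $g^C(v_I)\to\mathrm{pack}(v_I)$ as $C\to\infty$.

*Proof.* The effects $w_iv_iv_i^T$ give the lower bound, and $Y=\mathbb 1$ gives the upper bound. Since the optimum is nonnegative, optimal effects satisfy $\sum_i\mathrm{Tr}(M_i(\mathbb 1-v_iv_i^T))\le h/C$. Every limit point of optimal solutions, as $C\to\infty$, therefore has the form $M_i=w_iv_iv_i^T$ with $w$ feasible. As $g^C(v_I)\le\sum_i\mathrm{Tr}M_i$, the limit follows by compactness. □

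A *sign vector* is an element of $\{\pm h^{-1/2}\}^h$. We use three classical facts. In the first two, $A=\sum_{i\le\ell}v_iv_i^T$ for independent uniform sign vectors, and $h\to\infty$ with $\ell/h\to t>0$.

- **Marchenko–Pastur moments** [3, Chapter 3]. For each integer $m\ge1$, $\frac1h\mathbb E\,\mathrm{Tr}A^m$ tends to a limit $\mu_m$. These limits are the moments of a law on $[0,\infty)$ whose support has maximum $(1+\sqrt t)^2$. In particular, $\mu_m^{1/m}\to(1+\sqrt t)^2$.
- **Largest eigenvalue** [3, Chapter 5]. $\|A\|\to(1+\sqrt t)^2$ in probability.
- **Talagrand's inequality** [16, Chapter 4]. A convex $\kappa$-Lipschitz function of independent uniform signs differs from its median by $s$ or more with probability at most $4e^{-s^2/(16\kappa^2)}$.

The next lemma shows that choosing the subset and the weights gains asymptotically nothing over equal weights on a fixed subset.

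**Lemma 4.3.** Fix an integer $K\ge1$ and $\epsilon>0$. Let $v_1,\dots,v_{Kh}$ be independent uniform sign vectors. With probability tending to 1 as $h\to\infty$:

(1) $\mathrm{pack}(v_I)<h\,(\gamma(|I|/h)+\epsilon)$ for every $I\subseteq[Kh]$.

(2) $K/\big\|\sum_{i\le Kh}v_iv_i^T\big\|>\gamma(K)-\epsilon$.

*Proof.* Part (2) follows from the limit of the largest eigenvalue.

For (1), monotonicity and the continuity of $\gamma$ reduce the claim to a finite grid of values of $|I|/h$. So we fix $t\in(0,K]$ and consider the sets $I$ of size $\ell=\lfloor th\rfloor$. Fix also an integer $m\ge1$ and $\eta>0$. For $w\in[0,1]^I$ with average $\bar w$, define

$$\Phi_w:=\Big(\frac1h\mathrm{Tr}\Big(\sum_{i\in I}w_iv_iv_i^T\Big)^m\Big)^{\frac1{2m}}=h^{-\frac12-\frac1{2m}}\,\big\|\Xi\,\mathrm{diag}(\sqrt w)\big\|_{2m}.$$

Here $\Xi$ is the matrix of signs with columns $\sqrt h\,v_i$, and $\|\cdot\|_{2m}$ is the Schatten norm. As a function of $\Xi$, this is convex and $h^{-1/2-1/(2m)}$-Lipschitz for the Frobenius norm. By Talagrand's inequality, its median differs from $(\mathbb E\Phi_w^{2m})^{1/2m}$ by $o(1)$, uniformly in $w$.

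The function $w\mapsto\mathbb E\Phi_w^{2m}$ is convex and invariant under permutations of the coordinates. It is therefore at least its value at the constant vector $\bar w$, which is $\bar w^m(\mu_m+o(1))$. Applying Talagrand's inequality again, for large $h$,

$$\mathbb P\Big(\Phi_w\le\sqrt{\bar w}\,\mu_m^{1/2m}-\eta\Big)\le4\exp\big(-\eta^2h^{1+1/m}/64\big).$$

There are at most $2^{Kh}(1+1/\eta)^{Kh}=e^{O(h)}$ pairs $(I,w)$ in which all weights are multiples of $\eta$. With probability tending to 1, this event occurs for none of them.

Now let $w$ be feasible in Definition 4.1, so that $w\in[0,1]^I$. Round its coordinates down to multiples of $\eta$. The resulting vector $w'$ is feasible, so $\Phi_{w'}\le1$. Hence

$$\frac1h\sum_{i\in I}w_i\le t\,\bar w\le t\big(\eta+(1+\eta)^2\mu_m^{-1/m}\big).$$

For $m$ large and $\eta$ small, the right side is arbitrarily close to $\gamma(t)$. □

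**Corollary 4.4.** For every $\epsilon>0$ and every large enough $h$, there is an integer $C\geq1$ with the following properties.

(1) $g^C\le\mathrm{pack}+\epsilon h$ on every family of sign vectors.

(2) For every $n\ge0$, independent uniform sign vectors satisfy $\mathbb E\,g^C(v_1,\dots,v_n)\le h\,(\gamma(n/h)+2\epsilon)$.

*Proof.* For fixed $h$ there are finitely many sets of sign vectors, so (1) follows from Lemma 4.2. For (2), choose $K$ with $\gamma(K)\ge1-\epsilon$. If $n>Kh$, the bound $g^C\le h$ suffices. If $n\le Kh$, use (1) and apply Lemma 4.3 with $\epsilon/2$. For large $h$, its conclusion fails with probability at most $\epsilon/2$, and in that case we still have $\mathrm{pack}\le h$. □

## 4.2 The reduction

**Problem:** *$(\delta,h)$-AryGapLabelCover*

**Instance:** An $h$-uniform regular hypergraph $(\mathcal V,\mathcal E)$, a set of labels $\Sigma$, a set of colors $\mathcal C$, and maps $\pi_{e,z}:\Sigma\to\mathcal C$ for $z\in e\in\mathcal E$. A labeling $\sigma:\mathcal V\to\Sigma$ gives the vertex $z$ the color $\pi_{e,z}(\sigma(z))$ in the edge $e$.

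**Question:** Distinguish the following two cases.

- YES: for some labeling, the $h$ colors agree within every edge.
- NO: for every labeling, at most a fraction $\delta$ of the edges contain two vertices of the same color.

**Theorem 4.5** ([5, Proposition 3.2])**.** For all fixed $h\ge2$ and $\delta>0$, this problem is NP-hard for every sufficiently large constant $|\mathcal C|$.

*Proof of Theorem 1.3(2).* We prove the statement with $5\epsilon$ in place of $\epsilon$. Choose constants in the following order:

1. an integer $K$ with $\gamma(K)\ge1-\epsilon$;
2. a power of two $h$ and an integer $C$ as in Corollary 4.4;
3. $\delta=\epsilon/(Kh)^2$, and $|\mathcal C|$ as in Theorem 4.5.

Disjoint copies of an instance preserve both cases, so we may assume that $|\mathcal V|\ge Ch/\epsilon$. Order the vertices within each edge.

Let $\Omega=(\{\pm1\}^h)^{\mathcal C}$. For $\omega\in\Omega$, $j\in[h]$ and $c\in\mathcal C$, put

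$$v(\omega,j,c):=\mathrm{diag}(\omega_c)\,u_j .$$

For fixed $\omega$ and $c$, these $h$ vectors form an orthonormal basis. For uniform $\omega$, vectors with pairwise distinct colors are independent uniform sign vectors, whatever their indices $j$.

The inputs are the pairs $(z,a)\in\mathcal V\times\Sigma$. There is one block $\mathbb R^h$ for each $(e,\omega)\in\mathcal E\times\Omega$. On this block,

$$H_{z,a}=\begin{cases}P_C\big(v(\omega,j,\pi_{e,z}(a))\big)&\text{if }z\text{ is the }j\text{-th vertex of }e,\\0&\text{if }z\notin e.\end{cases}$$

Let $W$ be the channel of Lemma 1.6, with the largest allowed $\lambda$, and put $k=|\mathcal V|$ and $N=|\mathcal E||\Omega|h$. All entries are rational and $|\Omega|$ is constant, so the construction takes polynomial time. Each vertex lies in $h|\mathcal E|/|\mathcal V|$ edges, and $|\mathrm{Tr}P_C(v)|\le Ch$. Therefore

$$\tau\le NCh/|\mathcal V|\le\epsilon N.\tag{9}$$

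(YES) Let $\sigma$ be a labeling for which the colors agree within every edge, and take $S=\{(z,\sigma(z)):z\in\mathcal V\}$. Every block sees an orthonormal basis, so it has value $h$. By (3), $R_k(W)\ge\lambda N$.

(NO) Let $S\subseteq\mathcal V\times\Sigma$ satisfy $|S|\le\lceil tk\rceil+1$. Since $k\geq2/\epsilon$, we have $|S|\le(t+\epsilon)k$. Put $S_z=\{a:(z,a)\in S\}$ and $n_e=\sum_{z\in e}|S_z|$. By regularity, the average of $n_e/h$ over the edges is $|S|/k\le t+\epsilon$.

Let $y_e\in[0,1]$ be the value of the block $(e,\omega)$, averaged over $\omega$ and divided by $h$. Say that $e$ *collides* if $\pi_{e,z}(S_z)$ meets $\pi_{e,z'}(S_{z'})$ for two distinct vertices $z,z'$ of $e$. There are three cases.

- If $n_e>Kh$, then $y_e\le1\le\gamma(n_e/h)+\epsilon$.
- If $e$ does not collide, the distinct pairs $(j,c)$ occurring on $e$ have distinct colors. There are at most $n_e$ such pairs, so Corollary 4.4 gives $y_e\le\gamma(n_e/h)+2\epsilon$.
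- The remaining edges collide and have $n_e\le Kh$. Label each $z$ independently with a uniform element of $S_z$, or arbitrarily if $S_z$ is empty. Each of these edges then contains two equal colors with probability at least $(Kh)^{-2}$. So they form a fraction at most $\delta(Kh)^2=\epsilon$ of all edges.

Averaging over the edges and using the concavity of $\gamma$, we obtain

$$g_H(S)\le N\big(\gamma(t+\epsilon)+3\epsilon\big)\le N\big(\gamma(t)+4\epsilon\big).$$

By (3) and (9), $R_{\lceil tk\rceil}(W)\le(\gamma(t)+5\epsilon)\lambda N$. The theorem follows with $v=\lambda N$. □

# 5 Interpretation in terms of core-sets, non-signaling codes and measurements

The function $\gamma$ also answers three extremal questions, with no complexity assumption.

## 5.1 Core-sets of quantum states

**Theorem 5.1.**

(1) Every channel on $\mathbb C^d$ satisfies $R_\ell(W)\ge\gamma(\ell/d)R(W)$ for all $\ell\ge1$.

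(2) For every $\epsilon>0$ and all large enough $d$, some channel on $\mathbb C^d$ with $R(W)>0$ satisfies $R_\ell(W)\le(\gamma(\ell/d)+\epsilon)R(W)$ for all $\ell\ge1$.

*Proof.* (1) Every measurement on $\mathbb C^d$ has $\sum_x\|\Lambda_x\|\le\sum_x\mathrm{Tr}\Lambda_x=d$. So for any $o$, the payoffs $H_x=W_x-W_o$ have $\mathrm{SDP}(H,d)=R(W)$. Apply Theorem 3.2.

(2) Let $\eta>0$ be small, and choose $K$ with $\gamma(K)\ge1-\eta$. Fix $h$, vectors $v_1,\dots,v_{Kh}$ and $C$ satisfying Lemma 4.3 and Corollary 4.4(1) with parameter $\eta$.

Take $B=\lfloor(d-1)/h\rfloor$ blocks $\mathbb R^h$, padded with zeros to dimension $d-1$. For $(b,i)\in[B]\times[Kh]$, let $H_{b,i}$ equal $P_C(v_i)$ on block $b$ and zero elsewhere. Let $W$ be the channel of Lemma 1.6, for which $\tau\le Ch$.

Equal weights and Lemma 4.3(2) give $R(W)\ge\lambda Bh(1-2\eta)$. Applying Lemma 4.3(1) in each block, and then concavity and (3), gives

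$$R_\ell(W)\le\lambda Bh\Big(\gamma\Big(\frac{\ell+1}{Bh}\Big)+2\eta+\frac CB\Big).$$

Finally, $\gamma(\frac{\ell+1}{Bh})\le\frac d{Bh}\gamma(\frac\ell d)+\frac1{Bh}$. As $d\to\infty$, this is $\gamma(\ell/d)+o(1)$ uniformly in $\ell$. Taking $\eta$ small enough proves the claim. □

A set $S$ is an *$\epsilon$-core-set* if $R(W)\le(1+\epsilon)r_W(S)$. The bounds in [7, 12] place the worst-case size between about $d/(1+\epsilon)$ and $d^2/(1+\epsilon)$. For $\epsilon\le1$, an upper bound of order $d/\epsilon^2$ also follows from matrix sparsification [6, 8]. Theorem 5.1 gives the exact leading term.

**Corollary 5.2.** Every channel on $\mathbb C^d$ has an $\epsilon$-core-set of size at most $\lceil d/(\sqrt{1+\epsilon}-1)^2\rceil+1$. For fixed $\epsilon>0$ and $d\to\infty$, this is optimal up to a factor $1+o(1)$.

*Proof.* The function $\gamma$ is strictly increasing and equals $1/(1+\epsilon)$ at $(\sqrt{1+\epsilon}-1)^{-2}$. Apply both parts of Theorem 5.1. □

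## 5.2 Non-signaling assistance

If the sender and the receiver share non-signaling correlations, the best success probability is given by a semidefinite program [18, Eq. (1)]. For classical inputs it reads

$$S^{\mathrm{NS}}(W,k)=\frac1k\max\Big\{\sum_x\mathrm{Tr}(\Lambda_xW_x):\ \Lambda_x\succcurlyeq0,\ \sum_x\Lambda_x=\mathbb 1,\ \sum_x\|\Lambda_x\|\le k\Big\}.$$

**Corollary 5.3.** For every classical-quantum channel and $k\ge2$,

$$S^{\mathrm{NS}}(W,k)-\frac1k\le\frac{(\sqrt k+\sqrt{k-2})^2}{k-1}\Big(S(W,k)-\frac1k\Big)\le4\Big(S(W,k)-\frac1k\Big).$$

No constant smaller than 4 is valid for all $W$ and $k$.

*Proof.* For $H_x=W_x-W_o$, we have $\mathrm{SDP}(H,k)\ge kS^{\mathrm{NS}}(W,k)-1$ and $g_{k-1}(H)\le kS(W,k)-1$. The first inequality is then Theorem 3.2 with $\ell=k-1$. The second follows from the concavity of the square root.

For $k=d$ the norm constraint is redundant, so $dS^{\mathrm{NS}}(W,d)-1=R(W)$. Since $dS(W,d)-1=R_{d-1}(W)$, optimality follows from Theorem 5.1(2). □

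For $k=2$ the factor is 2, which is the bound known for classical channels [13].

## 5.3 Simulating measurements with a small ancilla

**Definition 5.4** ([15, 19])**.** A measurement on $\mathbb C^d$ is *$a$-projective* if it is obtained by adding an $a$-dimensional ancilla in a fixed pure state, performing a projective measurement, and relabeling the outcomes. Let $q_a(d)$ be the supremum of the numbers $q$ with the following property: for every measurement $(\Lambda_1,\dots,\Lambda_n)$ on $\mathbb C^d$, the measurement $(q\Lambda_1,\dots,q\Lambda_n,(1-q)\mathbb 1)$ is a convex combination of $a$-projective measurements.

Singal, Maciejewski and Oszmaniec [19] conjectured that $q_2(d)$ is bounded below by a positive constant, and supported this by an analysis of random measurements. Kotowski and Oszmaniec [15] proved $q_2(d)\ge1/8$ and $q_a(d)\ge1-O(a^{-1/2})$, using the solution of the Kadison–Singer problem.

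**Theorem 5.5.** For every integer $a\ge2$, we have $q_a(d)\ge\gamma(a-1)$ for all $d$, and $\lim_{d\to\infty}q_a(d)=\gamma(a-1)$. In particular, $\inf_dq_2(d)=1/4$.

For the upper bound, we need to know that weights cannot create an eigenvalue of large multiplicity.

**Lemma 5.6.** Almost every $(v_1,\dots,v_n)\in(\mathbb R^d)^n$ has the following property. For all $I\subseteq[n]$ and all positive weights $(w_i)_{i\in I}$, the multiplicity $m$ of the eigenvalue 1 in $\sum_{i\in I}w_iv_iv_i^T$ satisfies $m(m+1)/2\le|I|$.

*Proof.* Fix $\ell=|I|$ and $m\le\min(d,\ell)$. Consider the pairs $(U,A)$ in which $U\subseteq\mathbb R^d$ is a subspace of dimension $m$, $A\in\mathbb R^{d\times\ell}$, and $AA^T$ fixes every vector of $U$. In an orthonormal basis adapted to $U$, the first $m$ rows of $A$ are orthonormal and the other rows are orthogonal to them. So these pairs form a smooth manifold of dimension

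$$m(d-m)+\Big(m\ell-\frac{m(m+1)}2\Big)+(d-m)(\ell-m)=d\ell-\frac{m(m+1)}2.$$

If some weights give multiplicity $m$, then the matrix with columns $(v_i)_{i\in I}$ lies in the image of the smooth map $(U,A,w)\mapsto A\,\mathrm{diag}(w)^{-1/2}$. When $m(m+1)/2>\ell$, the domain of this map has dimension less than $d\ell$, so its image has measure zero. There are finitely many choices of $I$ and $m$. □

*Proof of Theorem 5.5.* (Lower bound) Splitting the effects and merging the outcomes afterwards, we may assume that each $\Lambda_x$ has rank one. Let $\ell=(a-1)d$. Let $\mathcal M$ be the set of families $(M_x)$ of positive semidefinite matrices with $\sum_xM_x\preccurlyeq\mathbb 1$ and at most $\ell$ nonzero terms. This set is compact, and so is its convex hull.

The measurement $\Lambda$ is feasible in (6) with $k=d$. By Theorem 3.2, for every Hermitian family $H$,

$$\max_{M\in\mathcal M}\sum_x\mathrm{Tr}(M_xH_x)\ge\gamma(a-1)\sum_x\mathrm{Tr}(\Lambda_xH_x).$$

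By the separation theorem, $\gamma(a-1)\Lambda$ is a convex combination of elements of $\mathcal M$. In each element with positive weight, $M_x$ is a multiple of the rank-one matrix $\Lambda_x$. Complete it with the failure effect $\mathbb 1-\sum_xM_x$. The ranks of the effects then sum to at most $\ell+d=ad$, so Naimark's dilation shows that this measurement is $a$-projective.

(Upper bound) Fix $0<\epsilon<1/2$ and $K$ with $\gamma(K)\ge1-\epsilon$. For large $d$, take vectors $v_1,\dots,v_{Kd}$ satisfying Lemma 4.3 with $h=d$. The function $\mathrm{pack}$ is upper semicontinuous by compactness, so the strict inequalities of that lemma survive a small perturbation. The property in Lemma 5.6 is invariant under rescaling each vector. We may thus assume that our unit vectors satisfy both lemmas.

Put $c=\|\sum_iv_iv_i^T\|^{-1}$ and $\Lambda_i=c\,v_iv_i^T$, and complete the measurement with $\Lambda_0=\mathbb 1-\sum_{i\ge1}\Lambda_i$. Then $\sum_{i\ge1}\mathrm{Tr}\Lambda_i\ge(1-2\epsilon)d$.

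Suppose that this measurement is simulated with probability $q$, and let $M$ be a component of positive weight. Random relabelings are mixtures of deterministic ones, so we may assume that $M$ is the compression of a projective measurement on $\mathbb C^{ad}$. For $i\ge1$, we have $M_i=w_iv_iv_i^T$ for some $w_i\ge0$. Let $\ell\le ad$ be the number of nonzero $w_i$.

The projectors of these outcomes have total rank at least $\ell$. Hence $\mathbb 1-\sum_{i\ge1}M_i$ has rank at most $ad-\ell$. The eigenvalue 1 of $\sum_iw_iv_iv_i^T$ therefore has multiplicity at least $\ell-(a-1)d$, and Lemma 5.6 gives

$$\ell\le(a-1)d+\sqrt{2ad}.$$

By Lemma 4.3(1), $\sum_iw_i\le d\big(\gamma(a-1+\sqrt{2a/d})+\epsilon\big)$. Averaging over the components, we get

$$(1-2\epsilon)\,q\le\gamma\big(a-1+\sqrt{2a/d}\big)+\epsilon.$$

Let $d\to\infty$ and then $\epsilon\to0$. □
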